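# The Curse of Horizon under Arbitrarily Dependent Latent Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy evaluation (OPE) with latent confounders escapes the curse of horizon when the confounders are iid and states and actions serve as proxies for them. Real confounders are rarely iid. We keep a known one-step latent variable model, let the confounders be an arbitrary exogenous process, and study how the sample complexity depends on the effective horizon $H$. For every finite model with noisy proxies we prove a gap theorem with an explicit criterion: either the sample complexity is polynomial in the accuracy and independent of $H$, or it is $\exp(\tilde\Omega(H^{1/3}))$ at inverse-polynomial accuracy. For deterministic closed-loop dynamics, a finite semigroup decides whether it is polynomial, stretched-exponential or exponential. For stochastic dynamics on a fixed state space, the worst case is $\exp(\tilde\Theta(H^{1/3}))$ for progressive systems, $\exp(\tilde\Theta(H^{1/2}))$ for stochastically monotone systems, and $\exp(\Theta(H))$ in general. Our estimators never model the law of the confounders, and they extend to average rewards from a single trajectory.

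## 1 Introduction

OPE asks for the value of an evaluation policy given data logged under a different behavior policy. Its main statistical obstacle is the *curse of horizon*: reweighting whole trajectories has a cost that grows exponentially with their length. Markov structure removes this cost (Liu et al., 2018). Bennett, Kallus, Li and Mousavi (2020) extended this approach to unobserved confounders, given a latent variable model for states and actions.

Their consistency result needs iid confounders. For Markov confounders, their Theorem 3 bounds the error by terms that do not vanish with more data. Yet their own examples of confounders, meals and exercise, follow habits and schedules. This raises two questions. Does a one-step latent model still permit consistent evaluation when nothing is assumed about temporal dependence? If so, when does the curse of horizon return?

We show that consistent evaluation remains possible. Its cost is governed by how the system, run under the evaluation policy, remembers the confounder sequence.

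* **A gap for all finite models (Theorem 1).** With noisy proxies, the curse is absent exactly when the effect of a one-time change to a periodic confounder sequence always dies out. Otherwise $\exp(\tilde\Omega(H^{1/3}))$ trajectories are needed.
* **Subexponential evaluation (Theorems 2 and 4).** Every stochastically monotone system can be evaluated with $\exp(\tilde O(H^{1/2}))$ trajectories. Every progressive system can be evaluated with $\exp(\tilde O(H^{1/3}))$. Both exponents are optimal.
* **A classification (Theorem 3).** A deterministic closed loop suffers the exponential curse exactly when it can count confounder events modulo an integer, in the sense that its stable semigroup contains a nontrivial group. We also characterize the polynomial cases.

**Notation.** A *word* is a finite sequence of confounder values, $|w|$ is its length, and $w^j$ is its $j$-fold repetition. Distributions are row vectors, $\delta_s$ is a point mass, and maps act on the right. The norm $\|\psi\|$ of a signed or complex measure is its total mass $|\psi|$. The positive constants $c,C$ may change between lines and never depend on $H$ or the accuracy $\epsilon$. Tildes hide polylogarithmic factors.

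## 2 Problem Setting

The state, action and confounder spaces $\mathcal S,\mathcal A,\mathcal U$ are finite, and $K=|\mathcal U|$. The transition law is $P_T(s'\mid s,a,u)$ and the mean reward is $\mu_a(s,u)\in[0,1]$. As in Bennett et al. (2020), both the behavior policy $\pi_b(a\mid s,u)$ and the evaluation policy $\pi_e(a\mid s,u)$ may depend on the confounder.

To generate a trajectory, first draw $U_{1:\infty}$ from an **arbitrary unknown law** $\nu$ on $\mathcal U^{\mathbb N}$, and set $S_1=s_0$. Given the confounders and the past, step $t$ produces a finite-valued record $Y_t$ with law $W_{S_t}(\cdot\mid U_t)$. In the basic case $Y_t=(A_t,S_{t+1})$ and
$$W_s(a,s'\mid u)=\pi_b(a\mid s,u)P_T(s'\mid s,a,u).$$
The record may contain further measurements, such as a reward. Only the records are observed. The one-step model is known; Section 4.1 treats unknown rewards.

The *closed loop* under $\pi_e$ is given by
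$$P_u(s,s')=\sum_a\pi_e(a\mid s,u)P_T(s'\mid s,a,u),\qquad r_u(s)=\sum_a\pi_e(a\mid s,u)\mu_a(s,u).$$
Put $P_w=P_{w_1}\cdots P_{w_{|w|}}$. The expected reward at the last step of the word $wu$ is $F(wu)=\delta_{s_0}P_wr_u$. For $H\ge2$ and $\gamma=1-1/H$, the policy value is
$$v(\pi_e)=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\,\mathbb E_\nu F(U_{1:t}).$$

For $\epsilon\le1/2$, let $N(\epsilon,H)$ be the least number of independent trajectories from which some estimator is within $\epsilon$ of $v(\pi_e)$ with probability at least $2/3$, for every $\nu$. Our lower bounds allow infinite trajectories. Our estimators read $O(H\log(1/\epsilon))$ steps of each.

We assume the following throughout.

**Assumption 1 (Complete Proxies).** For each $s$, the laws $W_s(\cdot\mid u)$, $u\in\mathcal U$, are linearly independent.

We call the proxies

* *lossy* if at each $s$ some record is possible under every $u$;
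* *noisy* if at each $s$ the laws $W_s(\cdot\mid u)$ all have the same support;
* *revealing* if for each $(s,u)$ some record at $s$ is possible under $u$ and under no other value.

Noisy proxies are lossy. Proxies can be both lossy and revealing, as when an occasional test discloses the confounder.

The sample complexity is *polynomial* if $N(\epsilon,H)\le(H/\epsilon)^C$. Its *exponent is at most* $\kappa$ if $\log N(\epsilon,H)\le H^\kappa\operatorname{polylog}(H/\epsilon)$. Its *exponent is at least* $\kappa$ if $\log N(H^{-b},H)\ge H^\kappa/\operatorname{polylog}H$ for some constant $b$ and all large $H$.

## 3 Related Work

Proximal methods for confounded partially observed MDPs need proxies that are rich enough for a hidden Markov state (Tennenholtz et al., 2020; Nair and Jiang, 2021; Bennett and Kallus, 2021; Shi et al., 2022). Here that state is the whole confounder history, whereas Assumption 1 concerns only the current value. Kausik et al. (2022) show that fitted Q-evaluation fails for confounders with memory, and obtain consistency when the confounder is constant along a trajectory. Hu and Wager (2023) obtain minimax rates under sequential ignorability, with a sample complexity exponential in the mixing time. Jajoo (2026) and Luo et al. (2026) give exponential lower bounds under history-dependent logging. These lower bounds concern worst cases over families of dynamics. Theorems 1 and 3 concern each given system.

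The closest statistical results are on *population recovery*. The probability of one string of length $H$ can be estimated with polynomially many erased samples (Moitra and Saks, 2013), but takes $\exp(\Theta(H^{1/3}))$ noisy samples (De et al., 2017; Polyanskiy et al., 2017). This is essentially the two-state latch of Section 6, so the exponent $1/3$ for that example is theirs. Our Lemma 3 adapts their complex-analytic method, and our Lemma 6 uses their signed-measure form of Le Cam's method.

Algebraic classifications of regular languages are known for communication complexity (Tesson and Thérien, 2005) and quantum query complexity (Aaronson et al., 2019). The latter inspired Theorem 3, and its algorithm supplies the polynomials behind our $H^{1/2}$ upper bound. The statistical classes differ from the quantum ones. The latch and the watchdog of Section 6 have the same quantum query exponent, but statistical exponents $1/3$ and $1/2$.

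Several other tools are borrowed. Inverting a known proxy channel is standard (Weissman et al., 2005; Kuroki and Pearl, 2014), as is moment matching (Cai and Low, 2011). The polytope argument in Lemma 4 follows Gurvits (1995) and Lagarias and Wang (1995). Our two-level hard instances resemble the dual witnesses for AND–OR trees of Bun and Thaler (2013) and Sherstov (2013).

## 4 Theory for Policy Evaluation under Arbitrary Dependence

Call the closed loop *forgetful* if, for all words $\alpha,\beta,w,x$ with $|x|=|w|\ge1$,
$$F(\alpha\,w^jx\,w^j\beta)-F(\alpha\,w^{2j+1}\beta)\to0\qquad\text{as }j\to\infty.$$

**Theorem 1.** *For every finite model:*

1. *If the closed loop is forgetful, then $N(\epsilon,H)\le\epsilon^{-C}$ for all $H$.*
2. *If it is not forgetful and the proxies are noisy, then $\log N(H^{-b},H)\ge c(H/\log H)^{1/3}$ for some $b$ and all large $H$.*

To measure the curse when it is present, let $\Phi$ be a set of maps from $\mathcal S$ to itself, identified with zero-one stochastic matrices. Let $\Phi^k$ be the set of compositions of exactly $k$ of them. Sets of maps form a finite semigroup, so $\Phi^{2k}=\Phi^k$ for some $k$. The *stable semigroup* $\mathcal T=\Phi^k$ does not depend on the choice of such $k$. Write $x^\omega$ for the idempotent power of $x\in\mathcal T$.

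* $\mathcal T$ is *aperiodic* if $x^\omega x=x^\omega$ for all $x$. Equivalently, it contains no nontrivial group.
* $\mathcal T$ is in the class **LDA** if, for every idempotent $e$ and all $x,y\in e\mathcal Te$,
$$(xy)^\omega x(xy)^\omega=(xy)^\omega.\tag{1}$$

Taking $e=z^\omega$ and $x=y=z^\omega z$ shows that semigroups in LDA are aperiodic.

**Theorem 2.** *Suppose each $P_u$ is a convex combination of maps in $\Phi$, and let $\mathcal T$ be the stable semigroup of $\Phi$.*

1. *In all cases, $\log N(\epsilon,H)\le CH\log(1/\epsilon)$.*
2. *If $\mathcal T$ is aperiodic, then $\log N(\epsilon,H)\le CH^{1/2}\log^C(H/\epsilon)$.*
3. *If $\mathcal T$ is in LDA, then $\log N(\epsilon,H)\le CH^{1/3}\log(H/\epsilon)$. If the proxies are also revealing, then $N(\epsilon,H)\le(H/\epsilon)^C$.*

*The constants depend only on $|\mathcal S|$, $K$ and the channels $W_s$.*

Every stochastic matrix is a convex combination of maps, so part 1 gives consistency for every model.

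Now suppose the closed loop is *deterministic*, meaning that each $P_u$ is a map. Its *minimal machine* is obtained by deleting unreachable states and merging states that yield the same rewards on every input. This leaves $F$ unchanged.

**Theorem 3.** *Let $\mathcal T$ be the stable semigroup of the maps $P_u$ on the minimal machine of a deterministic closed loop. Exactly one row of the following table applies.*

| Closed loop | Noisy proxies | Lossy and revealing proxies |
|---|---|---|
| Forgetful | polynomial | polynomial |
| $\mathcal T$ in LDA, not forgetful | exponent $1/3$ | polynomial |
| $\mathcal T$ aperiodic, not in LDA | exponent between $2/5$ and $1/2$ | exponent between $1/3$ and $1/2$ |
| $\mathcal T$ not aperiodic | exponent $1$ | exponent $1$ |

Thus a finite computation decides whether evaluation is polynomial, stretched-exponential or exponential. No such system has an exponent in $(0,1/3)$ or $(1/2,1)$.

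Finally, let $\mathcal S$ be totally ordered. A possibly stochastic closed loop is *progressive* if $P_u(s,s')=0$ whenever $s'<s$, as in staged disease or wear. It is *monotone* if each $P_u(s,\cdot)$ is stochastically nondecreasing in $s$, as in many queueing and inventory models.

**Theorem 4.** *The exponent is at most $1/3$ for every progressive closed loop, at most $1/2$ for every monotone closed loop, and at most $1$ in general. Each bound is attained, already at a constant accuracy, by a model with at most three states and $\pi_b\ge1/6$. With revealing proxies, every progressive closed loop has polynomial sample complexity.*

### 4.1 Average Rewards and Unknown Rewards

The upper bounds extend to the average-reward criterion of Bennett et al. (2020), with $H$ now a mixing time.

**Corollary 1.** *Suppose that any two rows of $P_w$ are within total variation distance $1/2$ whenever $|w|=H$. For every fixed sequence $u_{1:n}$, the average $n^{-1}\sum_{t\le n}F(u_{1:t})$ can be estimated within $\epsilon$, with probability $2/3$, from one trajectory of length $n$. It suffices that $n$ exceed the applicable bound on $N(\epsilon,H)$ in Theorem 2, with a larger constant $C$.*

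For stationary ergodic confounders this average converges to the long-run policy value. So temporal dependence causes no irreducible bias.

The reward function need not be known either. Suppose that rewards $R_t\in[0,1]$ are logged and are independent of $S_{t+1}$ given $(S_t,A_t,U_t)$. Suppose also that the laws $P_T(\cdot\mid s,a,u)$ are linearly independent in $u$. For each $(s,a,u)$, choose $\zeta$ with $\mathbb E[\zeta(S_{t+1})\mid s,a,u']=\mathbb 1\{u'=u\}$.

The normalized discounted sums of $\mathbb 1\{S_t=s,A_t=a\}\zeta(S_{t+1})$, with and without a factor $R_t$, are bounded. Their means are $d_b\,\mu_a(s,u)$ and $d_b$, where $d_b$ is the discounted occupancy of $(s,a,u)$ under $\pi_b$. The ratio of their sample means therefore estimates $\mu_a(s,u)$ within $\epsilon$ from $O((\epsilon d_b)^{-2})$ trajectories. Theorem 2, applied to indicator rewards, estimates the occupancies under $\pi_e$. Combining the two estimates gives the value.

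## 5 Methodology

Call $f:\mathcal U^t\to\mathbb R$ *$(\eta,M)$-estimable* if some randomized statistic $\hat f$ of $t$ consecutive steps satisfies
$$|\mathbb E\hat f-f(u_{1:t})|\le\eta,\qquad \mathbb E\hat f^2\le M^2$$
for every confounder word $u_{1:t}$ and every starting state.

Let $L=\lceil H\log(4/\epsilon)\rceil$, and suppose $F$ is $(\epsilon/4,M)$-estimable on $\mathcal U^t$ for each $t\le L$. Our estimator averages $(1-\gamma)\sum_{t\le L}\gamma^{t-1}\hat F_t$ over trajectories. Its bias is at most $\epsilon/2$, so Chebyshev's inequality gives
$$N(\epsilon,H)\le\lceil12M^2/\epsilon^2\rceil.\tag{2}$$

### 5.1 Extracting Independent Proxies

The first step removes the dependence created by the logged states. It also splits each record into several independent measurements.

**Lemma 1.** *Fix $k\ge1$. From the records one can generate bounded vectors $\xi_t^1,\dots,\xi_t^k\in\mathbb R^{\mathcal U}$ such that, given the confounders, all the $\xi_t^j$ are independent and $\mathbb E\xi_t^j=\delta_{u_t}$. Their entries can be made to sum to one. With revealing proxies, each $\xi_t^j$ can instead be made a multiple of $\delta_{u_t}$.*

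### 5.2 Estimating Functions of the Confounder Sequence

A function on $\mathcal U^t$ has *degree* at most $d$ if it is a sum of functions of at most $d$ letters each.

**Lemma 2.** *A function $f:\mathcal U^t\to[0,1]$ of degree at most $d$ is $(0,C^d)$-estimable, with $C$ independent of $t$.*

A *local conjunction of width $k$* is a function $\prod_i\mathbb 1\{u_{i:i+k-1}\in B_i\}$, where the sets $B_i\subseteq\mathcal U^k$ are arbitrary.

**Lemma 3.** *Fix $k$, and let $0<\eta\le1/2$ and $0<\vartheta\le1$. A local conjunction of width $k$ on $\mathcal U^t$ is $(\eta,M)$-estimable with*
$$\log M\le C\big(t\vartheta^2+\vartheta^{-1}\log(1/\eta)\big).$$
*With revealing proxies one can take $M\le\eta^{-C}$.*

When $\mathcal T$ is aperiodic we approximate $F$ by a function of low degree. When $\mathcal T$ is in LDA we decompose it into polynomially many local conjunctions.

## 6 Examples

In each example $s_0=0$, the reward is the indicator of the top state, and a confounder value $\mathsf o$ leaves the state unchanged.

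**Latch.** The states are $\{0,1\}$, and the value $\mathsf x$ sends both to $1$. This system is progressive.

**Watchdog.** The states are $\{0,1,2\}$. An alarm $\mathsf x$ sends $s$ to $\min(s+1,2)$. A reset $\mathsf z$ sends $1$ to $0$ and fixes $0$ and $2$. So two alarms with no reset between them are irreversible. This system is monotone.

**Toggle.** The states are $\{0,1\}$, and $\mathsf x$ swaps them.

With noisy proxies, these have exponents $1/3$, $1/2$ and $1$, respectively.

Every deterministic closed loop occurs in both columns of Theorem 3, with action overlap. For noisy proxies, take $\mathcal A=\mathcal U$, and let action $a$ apply $P_a$ and pay $r_a(s)$. Let $\pi_e$ choose $a=u$, and set
$$\pi_b(a\mid s,u)=\tfrac12\mathbb 1\{a=u\}+\tfrac1{2K}.\tag{3}$$

For lossy and revealing proxies, use two actions. The first applies $P_u$, pays $r_u(s)$, and writes $u$ into an extra state coordinate. The second only blanks that coordinate. Let $\pi_b$ be uniform and let $\pi_e$ always take the first action. The lower bounds in the last column therefore apply even to policies that ignore the confounder.

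## 7 Conclusion

A one-step latent variable model suffices for consistent OPE under arbitrary temporal dependence. The cost depends on the memory of the closed loop, and for broad classes of systems it lies strictly between polynomial and exponential.

Three questions remain open. We have not determined the exact exponent of each system in the third row of Theorem 3. For an individual stochastic closed loop that is not forgetful, we give bounds but no full classification. We have also treated the channels and transitions as exactly known, and the effect of errors in them remains to be quantified.

## Appendix A. Additional Lemmas

We use three published facts.

**Fact 1 (Chebyshev).** A real polynomial of degree at most $d$ that is bounded by $1$ on $[-1,1]$ has modulus at most $(|x|+\sqrt{x^2-1})^d$ at any real $x$ with $|x|\ge1$.

**Fact 2.** If $\mathcal T$ is finite and aperiodic, the words over $\mathcal T$ with a given product form a star-free language (Schützenberger, 1965). Membership of a word of length $m$ in a star-free language can be decided with bounded error by $\tilde O(\sqrt m)$ quantum queries (Aaronson et al., 2019). The output probabilities of a $Q$-query algorithm have degree at most $2Q$ in the input letters (Beals et al., 2001).

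**Fact 3.** Let DA be the class of finite monoids that satisfy (1) for all $x,y$. If $\mathcal T$ is in LDA, there are an integer $h$ and a homomorphism $g$ from the words over the alphabet of $h$-tuples of $\mathcal T$ to a monoid in DA with the following property. For $m\ge h$, a product $\tau_1\cdots\tau_m$ is determined by its first $h$ factors, its last $h$ factors, and $g(\tau_{1:h},\tau_{2:h+1},\dots,\tau_{m-h+1:m})$. This is the identity $\mathrm{LDA}=\mathrm{DA}*\mathrm D$ (Almeida, 1996; Straubing, 1985; see also Place and Segoufin, 2016).

Moreover, each fiber of $g$ is a finite disjoint union of unambiguous products $B_0^*b_1B_1^*\cdots b_jB_j^*$ (Schützenberger, 1976). Here the $b_i$ are letters and the $B_i$ are sets of letters. Unambiguous means that each word in the product determines the positions of the markers $b_i$.

### A.1 Forgetting

Let $\mathcal R$ be the real span of the vectors $\delta_{s_0}P_\alpha$. Let $\mathcal R_0$ consist of those $\theta\in\mathcal R$ with $\theta P_\beta r_u=0$ for all $\beta,u$. Both spaces are invariant under the $P_w$, and hence under limits of their linear combinations. We write $\equiv$ for equality of vectors in, or operators on, $\mathcal X=\mathcal R/\mathcal R_0$ or its complexification.

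A nonempty word $w$ is *convergent* if $P_w^j$ has a limit $E_w$. The convergence is then geometric. The word $w^{|\mathcal S|!}$ is always convergent.

**Lemma 4.** *The following are equivalent.*

*(a) The closed loop is forgetful.*

*(b) $E_wP_xE_w\equiv E_w$ whenever $w$ is convergent and $|x|=|w|$.*

*(c) For some $\rho<1$, $|F(\alpha x\beta)-F(\alpha y\beta)|\le C\rho^j$ whenever $|x|=|y|$ and $|\alpha|,|\beta|>j$.*

*Proof.* Clearly (c) implies (a), and (a) implies (b) by taking limits. Assume (b). Replacing $w$ by a power shows that (b) also holds when $|x|$ is any positive multiple of $|w|$.

Let $w,w'$ be convergent words of equal length, with limits $E,E'$, and let $|x|=|y|$. Choose $z$ so that $|xz|$ is a positive multiple of $|w|$. Apply (b) to $zw^jy$ and to $xw'^jz$, and let $j\to\infty$. This gives $E'P_zEP_yE'\equiv E'$ and $EP_xE'P_zE\equiv E$. Therefore
$$EP_xE'\equiv EP_xE'P_zEP_yE'\equiv EP_yE'.\tag{4}$$

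Give $\mathcal X$ the quotient $\ell_1$ norm. Let $\mathcal D$ be the span of the operators $P_x-P_y$ on $\mathcal X$ with $|x|=|y|$. Its unit ball in the operator norm is a polytope. For letters $u,u'$, the map $D\mapsto P_uDP_{u'}$ is nonexpansive on $\mathcal D$. Every nonempty composition $\Lambda$ of these maps has the form $D\mapsto P_\alpha DP_\beta$ with $|\alpha|=|\beta|$. By (4), $\Lambda^{j|\mathcal S|!}\to0$.

If $\mathcal D=0$ we are done. Otherwise let $\ell$ be the number of proper faces of the ball, and suppose some composition of $\ell$ maps has norm one. Then some point has $\ell+1$ successive images, counting itself, on the boundary. Two of them lie in the relative interior of the same face. Let $\Lambda$ be the composition that takes the earlier one to the later one.

Choose a linear functional $\phi$ that is at most $1$ on the ball and equals $1$ exactly on this face. Then $\phi\circ\Lambda\le1$ on the face, with equality at a relative interior point, and hence everywhere on it. So $\Lambda$ maps the face into itself. This contradicts $\Lambda^{j|\mathcal S|!}\to0$.

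The finitely many compositions of length $\ell$ therefore all have norm below one. Since $\|P_x-P_y\|\le2$, (c) follows. ∎

### A.2 Tools for Lower Bounds

For $\beta\in\mathcal U^{\mathbb N}$, put $V_\beta=(1-\gamma)\sum_t\gamma^{t-1}P_{\beta_{1:t-1}}r_{\beta_t}\in[0,1]^{\mathcal S}$. Call a vector $\theta$ in the complexification of $\mathcal R$ *visible* if, for some ultimately periodic $\beta,\beta'$, the function
$$\Delta=\Delta(H)=\theta(V_\beta-V_{\beta'})$$
is not identically zero. This function is rational in $H$. Hence $|\Delta|\ge H^{-b_0}$ for some $b_0$ and all large $H$. A lower bound at accuracy $c|\Delta|$ thus gives one at accuracy $H^{-b_0-1}$.

**Lemma 5.** *Let $w$ be convergent and $E=E_w$. Let $G\not\equiv E$ be a convex combination of matrices $EP_xE$ with $|x|=|w|$. Then there are a visible $\theta$ and a number $\lambda\ne1$ with $|\lambda|\le1$ such that $\theta E=\theta$ and $\theta G\equiv\lambda\theta$.*

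*Proof.* On the complexification of $\mathcal XE$, the operator $G$ has bounded powers and is not the identity. So it has an eigenvalue $\lambda\ne1$ with $|\lambda|\le1$. Choose a representative $\theta$ of an eigenvector with $\theta E=\theta$.

For some $x$ in the combination, $\theta P_xE\not\equiv\theta$. Hence $\theta P_xP_w^j\not\equiv\theta=\theta P_w^{j+1}$ for some $j$. These two vectors differ when paired with some $P_\alpha r_u$. For $\beta=xw^j\alpha uu\cdots$ and $\beta'=w^{j+1}\alpha uu\cdots$, the power series $\Delta/(1-\gamma)$ therefore has a nonzero coefficient. ∎

Let $\widetilde W(\cdot\mid u)=\bigotimes_sW_s(\cdot\mid u)$. A trajectory can be generated from independent draws from $\widetilde W(\cdot\mid U_t)$, by reading coordinate $S_t$ at step $t$. So it suffices to prove lower bounds for this memoryless channel. For a complex measure $\psi$ on words, write $\widetilde W\psi$ for its image under the channel, and $P_\psi=\sum_w\psi(w)P_w$.

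If the proxies are noisy, the laws $\widetilde W(\cdot\mid u)$ have a common support. If they are lossy, there is $q>0$ such that a fixed output has probability at least $q$ under every $u$. The output on a block of $k$ letters can then be simulated from a channel that erases the block with probability $q^k$ and otherwise discloses it.

**Lemma 6.** *Fix a visible $\theta$. Let $\psi$ be a complex measure on $\mathcal U^L$, where $L\le H$, with $\|\psi\|\le10$ and $\|\widetilde W\psi\|\le\eta$. Suppose that $\theta P_\psi\equiv\mu\theta+\theta'$, where $|\mu|\ge1/2$, $\|\theta'\|_1\le|\Delta|/4$ and $\Delta\neq0$. Then $N(c|\Delta|,H)\ge c/\eta$.*

*Proof.* Write $\theta=\sum_\alpha c_\alpha\delta_{s_0}P_\alpha$ as a fixed finite sum. On $\mathcal U^{\mathbb N}$, define
$$\Psi=\sum_\alpha c_\alpha\gamma^{-|\alpha|}\,\delta_\alpha\otimes\psi\otimes(\delta_\beta-\delta_{\beta'}).$$
This measure has total mass zero, $\|\Psi\|\le C$ and $\|\widetilde W\Psi\|\le C\eta$. The integral of the discounted return against it is $\gamma^L\theta P_\psi(V_\beta-V_{\beta'})$. Since $\gamma^L\ge1/4$, this has modulus at least $|\Delta|/16$.

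Replace $\Psi$ by its real or imaginary part, losing at most a factor of two. Divide its positive and negative parts by $C$, and add a common measure to make them probability laws. The values under these two laws differ by at least $c|\Delta|$. The corresponding laws of $n$ trajectories are within total variation distance $Cn\eta$. An estimator accurate to less than half the gap, with probability $2/3$, forces this distance to be at least $1/3$. ∎

For laws $Q_0,Q_1$ on a finite set, put $Q_p=(1-p)Q_0+pQ_1$ and
$$\chi_m(Q_0,Q_1)=\sup_{1/m\le p\le1/2}\ \sum_y\frac{(Q_1(y)-Q_0(y))^2}{Q_p(y)}.$$

**Lemma 7.** *Fix $a\ge3$. There is $c>0$ with the following property. Suppose that $\chi_m(Q_0,Q_1)\le\chi$, and that $d$ is an integer with $2\le d\le c\min\{(m/\chi)^{1/3},\sqrt m\}$. Then there is a signed measure $\sigma=\delta_0-\sigma'$ of total mass zero, with $\sigma'$ supported on $[a/m,1/2]$ and $\|\sigma'\|\le9$, such that*
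$$\Big\|\int Q_p^{\otimes m}\,d\sigma(p)\Big\|\le10\cdot2^{-d}.$$

*Proof.* Put $p_*=ad^2/m$. For small $c$ we have $p_*\le1/2$ and $\mathrm em\chi p_*^2\le d/4$. Give the polynomials of degree at most $d$ the supremum norm on $[a/m,p_*]$. By Fact 1, evaluation at $0$ has norm at most $((d+1)/(d-1))^d\le9$. By Hahn–Banach it is represented by a measure $\sigma'$ on this interval with $\|\sigma'\|\le9$. Thus $\sigma$ annihilates these polynomials.

Let $g=(Q_1-Q_0)/Q_{p_*}$. Under $Q_{p_*}$ it has mean zero and variance at most $\chi$. The density of $Q_p^{\otimes m}$ with respect to $Q_{p_*}^{\otimes m}$ is $\prod_i(1+(p-p_*)g(y_i))$. Expand the product, and use Cauchy–Schwarz and orthogonality:
$$\Big\|\int Q_p^{\otimes m}d\sigma\Big\|^2\le\sum_{j>d}\binom mj\chi^j\Big(\int(p-p_*)^jd\sigma\Big)^2\le100\sum_{j>d}\Big(\frac{\mathrm em\chi p_*^2}{j}\Big)^j\le100\cdot4^{-d}.\qquad∎$$

**Lemma 8.** *Fix a visible $\theta$ and $c_0>0$. For each large $H$, let $\nu_0,\nu_1$ be laws on words of a common length $\ell_0$, and put $m=\lfloor H/\ell_0\rfloor$. Let $E,G$ be limits of convex combinations of the $P_w$. Assume:*

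1. *$\theta E\equiv\theta$ and $\theta G\equiv\lambda\theta$, where $|\lambda|\le1$ and $|1-\lambda|\ge c_0$;*
2. *$\|P_{\nu_0}-E\|+\|P_{\nu_1}-G\|=o(|\Delta|/H)$;*
3. *$\widetilde W\nu_0$ and $\widetilde W\nu_1$ are the images, under one Markov kernel, of laws $Q_0,Q_1$ with $\chi_m(Q_0,Q_1)\le\chi$.*

*If $d_*=\min\{(m/\chi)^{1/3},\sqrt m\}\to\infty$, then $\log N(c|\Delta|,H)\ge cd_*$ for large $H$.*

*Proof.* Apply Lemma 7 with $a=12/c_0^2$ and $d=\lfloor cd_*\rfloor$. Put
$$\psi=\int((1-p)\nu_0+p\nu_1)^{\otimes m}d\sigma(p).$$
Then $\|\psi\|\le10$ and $\|\widetilde W\psi\|\le10\cdot2^{-d}$. Telescoping products of stochastic matrices gives
$$\theta P_\psi\equiv\mu\theta+o(|\Delta|),\qquad\mu=\int(1-p+p\lambda)^md\sigma(p).$$
We have $|1-p+p\lambda|^2\le1-p(1-p)|1-\lambda|^2$. On the support of $\sigma'$, the integrand therefore has modulus at most $\exp(-mpc_0^2/4)\le\mathrm e^{-3}$. Hence $|\mu|\ge1-9\mathrm e^{-3}>1/2$, and Lemma 6 applies. ∎

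## Appendix B. Omitted Proofs

**Proof of Lemma 1.** Let $\bar p$ be the uniform law on $\mathcal U$. By Assumption 1 there are vectors $g_s(y)$ with $\sum_yW_s(y\mid u)g_s(y)=\delta_u$. Adding the mean-zero term $(1-\sum_vg_s(y)_v)\bar p$ makes their entries sum to one.

Let $D_u$ be the law of $k$ independent draws from $(1-\tau)\bar p+\tau\delta_u$. The signed measure $\sum_vg_s(y)_vD_v$ has total mass one and is uniform when $\tau=0$. For a small fixed $\tau>0$ it is therefore a probability law for all $s,y$.

At step $t$, draw $(O_t^1,\dots,O_t^k)$ from this law with $(s,y)=(S_t,Y_t)$. Given the confounders and everything before step $t$, the draw has law $D_{u_t}$. So all the $O_t^j$ are independent. Take $\xi_t^j=(\delta_{O_t^j}-(1-\tau)\bar p)/\tau$.

For revealing proxies, randomly discard disclosures so that $u_t$ is disclosed with the same probability $q_0\in(0,1)$ at every $(s,u)$. Choose $\tau$ with $1-(1-\tau)^k=q_0$. After a disclosure, draw independent Bernoulli$(\tau)$ bits $b^1,\dots,b^k$ conditioned on not all being zero. Otherwise set them all to zero. Unconditionally the bits are independent, and $\xi_t^j=b^j\delta_{u_t}/\tau$ is observable. ∎

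**Proof of Lemma 2.** Put $\bar f(x_1,\dots,x_t)=\sum_wf(w)\prod_ix_i(w_i)$. Take vectors $\xi_i$ from Lemma 1 with entries that sum to one and are bounded by $B$. Then $\bar f(\xi_1,\dots,\xi_t)$ is unbiased.

Let $q(z)$ be the value of $\bar f$ at $x_i=\bar p+z(\xi_i-\bar p)$. These vectors sum to one, so $q$ is a polynomial of degree at most $d$. For $|z|\le z_0=1/(K(B+1))$ they are probability vectors, so $q(z)\in[0,1]$. Fact 1 gives $|q(1)|\le(2/z_0)^d$. ∎

**Proof of Lemma 3.** Let $b_i=\mathbb 1\{u_{i:i+k-1}\notin B_i\}$ and $Z=\sum_ib_i$. The target is $\mathbb 1\{Z=0\}$. Put
$$\zeta_i=\sum_{v\notin B_i}\prod_{j=1}^k\xi_{i+j-1}^j(v_j),\qquad\Gamma(z)=\prod_i\big(1+(z-1)\zeta_i\big).$$
No vector $\xi_t^j$ is used by two different $\zeta_i$. So the $\zeta_i$ are independent and bounded, with means $b_i$. For complex $z$,
$$\mathbb E\Gamma(z)=z^Z,\qquad\mathbb E|\Gamma(z)|^2=\prod_i\big(|z|^{2b_i}+|z-1|^2\operatorname{Var}\zeta_i\big).\tag{5}$$

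Let $I$ be the arc $|\arg z|\le\vartheta$ of the unit circle. Let $\phi$ be the outer function with boundary modulus $\eta^{1-\pi/\vartheta}$ on $I$ and $\eta$ elsewhere. Its log-modulus has mean zero, so we may take $\phi(0)=1$. With respect to normalized arc length, $\int\phi(z)z^Z=\mathbb 1\{Z=0\}$.

The statistic $\operatorname{Re}\int_I\phi\,\Gamma$ therefore has bias at most $\eta$. By (5) and Minkowski's inequality, its $L^2$ norm is at most $\eta^{-\pi/\vartheta}\exp(Ct\vartheta^2)$.

For revealing proxies, use the second version of Lemma 1. Then $\zeta_i=0$ whenever $b_i=0$, so $\operatorname{Var}\zeta_i\le Bb_i$ for a constant $B\ge1$. By (5), $\mathbb E|\Gamma(z)|^2\le1$ whenever $|z|^2+B|z-1|^2\le1$. This region contains a neighborhood of $a=B/(1+B)$.

Put $z(y)=(a+y)/(1+ay)$, and fix $\rho\in(0,1)$ so that $z(y)$ lies in that neighborhood for $|y|=\rho$. The function $z(y)^Z=\sum_jh_jy^j$ is bounded by one on the unit disc, so $|h_j|\le1$. Its value at $y=-a$ is the target.

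Cauchy's formula on $|y|=\rho$, with $\Gamma(z(y))$ in place of $z(y)^Z$, gives an unbiased estimate $\hat h_j$ with $L^2$ norm at most $\rho^{-j}$. The statistic $\operatorname{Re}\sum_{j<J}(-a)^j\hat h_j$ has bias at most $a^J/(1-a)$ and $L^2$ norm at most $J\rho^{-J}$. Take $J=\lceil C\log(1/\eta)\rceil$. ∎

**Proof of Theorem 1.** Suppose the closed loop is forgetful. Replace all but the first and last $C\log(1/\epsilon)$ letters of a word by a fixed letter. By Lemma 4(c), this changes $F$ by at most $\epsilon/4$. Lemma 2 and (2) give part 1.

Otherwise Lemma 4 gives a convergent $w$ and a word $x$ of the same length with $G=E_wP_xE_w\not\equiv E_w$. Take $\theta$ and $\lambda$ from Lemma 5. Let $\nu_0$ and $\nu_1$ be point masses at $w^{2j+1}$ and $w^jxw^j$, where $j=\lceil C\log H\rceil$.

For large $C$, geometric convergence gives condition 2 of Lemma 8. The two words differ in at most $|w|$ positions and the proxies are noisy. Their output laws therefore have a bounded likelihood ratio, so $\chi=O(1)$. Since $m\ge cH/\log H$, Lemma 8 gives part 2. ∎

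**Proof of Theorem 2.** By (2), it suffices to bound $M$ for $t=O(H\log(1/\epsilon))$. Part 1 is Lemma 2 with $d=t$.

For the other parts, write $P_u=\mathbb E\,\varphi(u,\Xi)$, where $\varphi(u,\Xi)\in\Phi$ and $\Xi$ is uniform on $[0,1]$. For independent copies $\Xi_i$, we have $F=\mathbb E F_\Xi$, where
$$F_\Xi(u_{1:t})=\delta_{s_0}\varphi(u_1,\Xi_1)\cdots\varphi(u_{t-1},\Xi_{t-1})\,r_{u_t}.$$
The estimator can draw the $\Xi_i$ itself. So it suffices to estimate each $F_\Xi$ with bounds that do not depend on $\Xi$.

Group the maps into $m=\lfloor(t-1)/k\rfloor$ blocks of length $k$, where $\mathcal T=\Phi^k$. Block $i$ has a product $\tau_i\in\mathcal T$ that depends on $k$ consecutive letters. The value of $F_\Xi$ is determined by $\tau_1\cdots\tau_m$ and at most $k$ final letters.

Suppose $\mathcal T$ is aperiodic. By Fact 2 and majority voting, $\tilde O(\sqrt m)\log(1/\epsilon)$ queries determine this product with error probability at most $\epsilon/4$. Let the algorithm then read the final letters and output the corresponding reward. Its expected output lies in $[0,1]$, is within $\epsilon/4$ of $F_\Xi$, and has degree at most $C\sqrt H\log^C(H/\epsilon)$. Lemma 2 gives part 2. The estimator itself is classical.

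Suppose $\mathcal T$ is in LDA, and take $h$ from Fact 3. If $m<h$, then $t$ is bounded and Lemma 2 applies. Otherwise, partition $\mathcal U^t$ according to

* the first and last $h$ factors, and the final letters;
* the unambiguous product that contains the sequence of windows;
* the positions of the markers in that product.

There are at most $Ct^C$ cells, and $F_\Xi$ is constant on each. The indicator of each cell is a local conjunction of width $hk$. Estimate each by Lemma 3 with $\eta=\epsilon/(4Ct^C)$ and $\vartheta=H^{-1/3}$, and sum with the corresponding rewards as coefficients. The total bias is at most $\epsilon/4$, and $\log M\le CH^{1/3}\log(H/\epsilon)$. With revealing proxies, $M\le(H/\epsilon)^C$. ∎

**Proof of Theorem 3.** The estimation problem depends on the closed loop only through $F$, so we may use the minimal machine while keeping the channels $W_s$. On this machine, two elements of $\mathcal T$ are related by $\equiv$ only if they are equal. Fix for each element of $\mathcal T$ a word of length exactly $k$ that realizes it. Words that realize idempotents are convergent.

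If the closed loop is forgetful, Lemma 4(b) gives $e\mathcal Te=\{e\}$ for every idempotent $e$, so $\mathcal T$ is in LDA. The rows are therefore exclusive and exhaustive. Theorems 1 and 2 give all the upper bounds, and the lower bound in the second row. It remains to prove the lower bounds in the last two rows.

*Fourth row.* Let $g\ne e$ be an element of order $r$ in a subgroup of $\mathcal T$ with identity $e$. Lemma 5 gives a visible $\theta$ with $\theta g\equiv\lambda\theta$, where $\lambda\ne1$ and $\lambda^r=1$. Let $w_i$ be the word for $g^i$, and put $\psi_1=r^{-1}\sum_{i=1}^r\lambda^{-i}\delta_{w_i}$.

Then $\|\psi_1\|\le1$ and $\theta P_{\psi_1}\equiv\theta$. Since $\psi_1$ has total mass zero, the erased output contributes nothing, and $\|\widetilde W\psi_1\|\le1-q^k$. Lemma 6 with $\psi=\psi_1^{\otimes\lfloor H/k\rfloor}$ gives $\log N(c|\Delta|,H)\ge cH$.

*Third row.* There are an idempotent $e$ and $x,y\in e\mathcal Te$ such that $f=(xy)^\omega$ satisfies $fxf\ne f$. Put $g_j=fxy^jf$, with $y^0=e$. Then $g_0\ne f$, while aperiodicity gives $g_1=f$.

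For $J\subseteq\{1,\dots,\ell\}$, concatenate the words for $f,x,\tau_1,\dots,\tau_\ell,f$, where $\tau_i=y$ for $i\in J$ and $\tau_i=e$ otherwise. The result $w_J$ has length $k(\ell+3)$ and realizes $g_{|J|}$. Let $\nu_0$ be the law of $w_J$ for a uniformly random singleton $J$. Then $P_{\nu_0}=f$.

*Third row, lossy proxies.* Let $\nu_1$ be the point mass at $w_\emptyset$. Lemma 5 applies to $E=f$ and $G=g_0$. Let $Q_0,Q_1$ be the output laws when each of the $\ell$ slots is erased with probability $q_1=q^k$, and its membership in $J$ is otherwise disclosed.

On an outcome where the set $I$ is erased and no member of $J$ is seen, $Q_0/Q_1=|I|/\ell$. On all other outcomes $Q_1=0$. Since $Q_p\ge Q_0/2$, the outcomes with $Q_1\le2Q_0/q_1$ contribute at most $8/q_1^2$ to $\chi_m$. On the remaining outcomes, $|I|<q_1\ell/2$, $Q_0\le Q_1$ and $Q_p\ge Q_1/m$. By Chernoff's bound, they contribute at most $m\exp(-q_1\ell/8)$.

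Thus $\ell=\lceil8q_1^{-1}\log H\rceil$ gives $\chi=O(1)$. Lemma 8 yields $\log N(c|\Delta|,H)\ge c(H/\log H)^{1/3}$.

*Third row, noisy proxies.* Fix an integer $r$ so large that $G=(1-1/r)g_0+g_r/r\not\equiv f$. Under $\nu_1$, let $J$ be empty with probability $1-1/r$, and a uniformly random $r$-subset otherwise. Then $P_{\nu_1}=G$, and Lemma 5 applies.

Let $Q_i=\widetilde W\nu_i$, and let $Q_\emptyset$ be the output law of $w_\emptyset$. Let $1+h_i$ be the likelihood ratio of $y$ against $e$ in slot $i$. Under $Q_\emptyset$, the $h_i$ are iid, centered and bounded, and $1+h_i\ge c$. Let $A_j$ be the average of $\prod_{i\in I}h_i$ over sets $I$ of size $j$. By orthogonality, $\mathbb EA_j^2=O(\ell^{-j})$ for $j\le r$. Moreover,
$$\frac{Q_0}{Q_\emptyset}=1+A_1\ge c,\qquad\frac{Q_1}{Q_\emptyset}=1+A_1+\frac1r\sum_{j=2}^r\binom rjA_j.$$
Hence $\chi=O(\ell^{-2})$. Take $\ell=\lceil H^{1/5}\rceil$, so that $m$ has order $H^{4/5}$. Both $(m\ell^2)^{1/3}$ and $\sqrt m$ then have order $H^{2/5}$, and Lemma 8 completes the proof. ∎

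**Proof of Theorem 4.** A progressive kernel is a mixture of maps with $s\varphi\ge s$, obtained by sampling each row independently. For such maps $x,y$ and $f=(xy)^\omega$, we have $sf\le sfx\le sf(xy)^\omega=sf$. So $fx=f$, and (1) holds.

A monotone kernel is a mixture of nondecreasing maps, obtained by applying the quantile functions of its rows to one uniform variable. Compositions of such maps are nondecreasing. Each orbit of a nondecreasing map is monotone, and so eventually constant. The semigroup is therefore aperiodic. Theorem 2 now gives all the upper bounds.

For the lower bounds, use the examples of Section 6 with the noisy, complete proxies (3). Let $\theta=\delta_0-\delta_{\rm top}$ and $\beta=\mathsf{ooo}\cdots$. Let $\beta'=\mathsf{xoo}\cdots$ for the latch and the toggle, and $\beta'=\mathsf{xxo}\cdots$ for the watchdog. Then $|\Delta|$ equals $\gamma$, $2\gamma$ and $\gamma^2$, respectively. So accuracy $c|\Delta|$ is a constant.

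For the latch, apply Lemma 8 with $\nu_0=\delta_{\mathsf o}$, $\nu_1=\delta_{\mathsf x}$ and $\lambda=0$. This gives $\log N\ge cH^{1/3}$.

For the toggle, apply the fourth-row argument with $\psi_1=(\delta_{\mathsf o}-\delta_{\mathsf x})/2$. This gives $\log N\ge cH$.

For the watchdog, consider the words $\mathsf{zx}\,y\,\mathsf{xz}$ with $y\in\{\mathsf o,\mathsf z\}^\ell$. Such a word sends every state to $2$ if $y=\mathsf o^\ell$, and acts as $P_{\mathsf z}$ otherwise. Take $\ell=\lceil C\log^3H\rceil$. Apply Lemma 7 to $\widetilde W(\cdot\mid\mathsf o)$ and $\widetilde W(\cdot\mid\mathsf z)$, with $a=3$, with $\ell$ in place of $m$, and with $d=\lfloor c\ell^{1/3}\rfloor$. For large $C$, the measure
$$\psi_0=\int((1-p)\delta_{\mathsf o}+p\delta_{\mathsf z})^{\otimes\ell}d\sigma(p)$$
has total mass zero and satisfies
$$\|\psi_0\|\le10,\qquad\psi_0(\mathsf o^\ell)\ge1-9\mathrm e^{-3}>\tfrac12,\qquad\|\widetilde W\psi_0\|\le\tfrac12H^{-2}.$$

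Its positive and negative parts have equal mass, which lies in $[1/2,5]$. Let $\nu_1$ and $\nu_0$ be the laws of $\mathsf{zx}\,y\,\mathsf{xz}$ when $y$ follows the normalized positive and negative parts, respectively. The event $y=\mathsf o^\ell$ has probability zero under $\nu_0$ and at least $1/10$ under $\nu_1$. Thus $\theta P_{\nu_0}=\theta$ and $\theta P_{\nu_1}=\lambda\theta$, with $0\le\lambda\le9/10$.

The output laws satisfy $\|Q_1-Q_0\|\le H^{-2}$. Since $Q_p\ge|Q_1-Q_0|/m$ for $p\in[1/m,1/2]$, we get $\chi_m\le mH^{-2}\le1/m$. Lemma 8, with $E=P_{\nu_0}$ and $G=P_{\nu_1}$, gives
$$\log N\ge c\sqrt m\ge cH^{1/2}/\log^{3/2}H.\qquad∎$$

**Proof of Corollary 1.** Let $L=H\lceil\log_2(4/\epsilon)\rceil+1$. By the mixing assumption, $|F(u_{1:t})-F(u_{t-L+1:t})|\le\epsilon/4$ for $t\ge L$.

Generate the vectors of Lemma 1 once along the trajectory. For each $t$, apply the statistic from the proof of Theorem 2 to the last $\min(t,L)$ steps, with fresh $\Xi$, and average over $t$. The bias is at most $\epsilon/2$. Statistics on disjoint windows are independent, so the variance is at most $2LM^2/n$. Thus $n\ge24LM^2/\epsilon^2$ suffices, and the factor $L$ is absorbed into each stated bound. ∎
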